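\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\es}{\varepsilon_{\mathsf{score}}}
\newcommand{\F}{\mathrm{F}}
\allowdisplaybreaks

\title{Evaluating the Score-Based Density Formula\\ Faster than Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score functions of a diffusion model determine the log-density of the data. The usual ways of extracting it converge at the Monte Carlo rate: in dimension $d$, a budget of $N$ score evaluations leaves an error of order $\sqrt{d/N}$, even for Gaussian data. We show that this rate can be squared. For every data distribution with a finite second moment, we construct an estimator of the log-density at a small noise level whose mean error is $\widetilde O(d/N+\es)$, where $\es^2$ is twice the excess training loss. No smoothness is assumed, the score error is amplified only logarithmically, and $d$ can be replaced by an intrinsic dimension. All evaluations are made in one parallel batch, and the network is never differentiated. We also prove a matching lower bound, for $\es\ge d^{-1/4}\log^3 d$, against all algorithms that fix their noise schedule in advance, even if they choose their query points adaptively. In this setting, accuracy $\varepsilon$ therefore costs $\widetilde\Theta(d/\varepsilon)$ evaluations.
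\end{abstract}

\tableofcontents

\section{Introduction}

Score-based generative models are trained to denoise, but they are often asked for likelihoods. Classification, model comparison and inverse problems all call for the number $\log p(x)$ at a given point $x$. A trained network supplies only estimates of the scores $\nabla\log p_t$, where $p_t$ is the data distribution after adding Gaussian noise of variance $t$.

The density formula of \citet{LY24} bridges this gap. It expresses $\log p(x)$ as an integral, over all noise levels, of the expected denoising error at $x$. In other words, the continuous-time evidence lower bound (ELBO) is exact at the true scores. Li and Yan propose to evaluate the formula by Monte Carlo, and argue that this is cheaper and more stable than integrating the probability flow ODE. They leave open how many steps are needed and what the formula yields for density estimation. These issues come down to one question: \emph{how accurately can a log-density be computed from $N$ evaluations of an imperfect score network?}

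The natural guess is $\sqrt{d/N}$. Each known formula contains a divergence or a Gaussian expectation, and a single random probe of it has variance of order $d$. Variance reduction looks unpromising without smoothness. The Jacobian of the denoiser can have full rank, can have eigenvalues of order $d$, and can change completely over a short range of noise levels.

In this paper we show that the guess is wrong. Our estimator achieves
\[
\E\big|\widehat\ell-\log p_\delta(Y_\delta)\big|=\widetilde O\Big(\frac dN+\es\Big),\qquad Y_\delta\sim p_\delta,
\]
for every data distribution with a finite second moment. The early stopping level $\delta$ enters only logarithmically. The improvement rests on a structural fact: along the forward process, the Jacobian of the denoiser has quadratic variation $\widetilde O(d^2)$ \emph{in nuclear norm}. It can therefore be tracked by low-rank updates, and the tracked Jacobian cancels the leading Monte Carlo error.

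We then show that neither term of the bound can be improved, beyond logarithms, by an algorithm with a prescribed noise schedule. Both results are stated in Section~\ref{sec:main}. Section~\ref{sec:impl} discusses their consequences for density estimation.

\section{Problem set-up}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The symbols $c,C,\lesssim$ and $O(\cdot)$ refer to universal constants, and $\widetilde O(\cdot)$ also hides logarithmic factors.

\subsection{The forward process and its scores}

Let $X\sim\mu$ be a random vector in $\R^d$ with $\mathsf M\coloneqq\E\|X\|^2<\infty$. Let $Y_t=X+B_t$, where $B$ is an independent Brownian motion. The process $\sqrt{1-u}\,Y_{u/(1-u)}$ is the forward process of \citet{LY24}, so our results transfer to that normalization by rescaling.

Let $p_t$ be the density of $Y_t$, let $s_t^\star=\nabla\log p_t$, and let $\phi_t$ be the density of $\mathcal N(0,tI_d)$. By Tweedie's formula, the denoiser and its Jacobian are
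\[
m_t(y)\coloneqq\E[X\mid Y_t=y]=y+ts_t^\star(y),\qquad
H_t(y)\coloneqq\nabla m_t(y)=\frac1t\mathsf{Cov}(X\mid Y_t=y)\succeq0.
\]
We are given a measurable score estimate $s_t(y)$, and we set $\widehat m_t(y)=y+ts_t(y)$. For $0<\delta<T$, the score error is
\[
\es^2\coloneqq\int_\delta^T\E\|s_t(Y_t)-s_t^\star(Y_t)\|^2\,\dd t .
\]
This is twice the excess of the expected negative ELBO over its minimum.

\subsection{Likelihood evaluation}

An algorithm receives one point $Y_\delta\sim p_\delta$, makes $N$ queries $(t,y)\mapsto s_t(y)$, and returns an estimate $\widehat\ell$ of $\log p_\delta(Y_\delta)$. It has a \emph{fixed schedule} if the $N$ noise levels are chosen before any answer is seen. They may be random and may depend on the input, and each query point may depend on all earlier answers. The algorithm is \emph{non-adaptive} if the query points are also chosen in advance.

We call $\kappa\ge1$ an \emph{effective dimension} of $\mu$ if
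\begin{equation}\label{eq:kappa}
\E\exp\big(\tr H_t(Y_t)/\kappa\big)\le2\qquad\text{for all }t\in[\delta,T].
\end{equation}

\begin{prop}\label{prop:kappa}
Every $\mu$ has effective dimension $\kappa=4d$. If the support of $\mu$ is covered by $K$ balls of radius $\sqrt\delta$, then $\mu$ has effective dimension $\kappa=C(1+\log K)$.
\end{prop}

The proof is in Appendix~\ref{app:kappa}. Measuring intrinsic dimension by metric entropy follows \citet{LY24b}.

\section{A second-order density estimator}\label{sec:main}

\subsection{Main results}

Our first result concerns the estimator constructed in Section~\ref{sec:alg}. Its only parameters are $\delta$, $T$ and a number of steps $n$.

\begin{theorem}\label{thm:upper}
Let $n\ge2$ be a power of two, let $\kappa$ be an effective dimension of $\mu$, and put
\[
L\coloneqq2+\log\frac{ndT}{\delta},\qquad \eta\coloneqq\frac{\kappa L^4}{n}+L\,\es .
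\]
The estimator \eqref{eq:estimator} is non-adaptive and makes $O(n\log n)$ queries. If $\eta\le1$ and $T\ge\mathsf M$, then
\[
\E\big|\widehat\ell-\log p_\delta(Y_\delta)\big|\lesssim\eta+\sqrt{\mathsf M/T}.
\]
\end{theorem}

The proof is given in Section~\ref{sec:proof}. The last term can be made negligible at logarithmic cost. Hence accuracy $\varepsilon$ takes $\widetilde O(\kappa/\varepsilon)$ queries, provided $\es$ is a logarithmic factor below $\varepsilon$. The estimator does not need to know $\kappa$. The learned score need not be continuous or a gradient field.

Our second result shows that this rate is optimal for fixed schedules.

\begin{theorem}\label{thm:lower}
Let $\delta=1$, let $d$ be sufficiently large, and suppose that $N\ge d$ and $d^{-1/4}\log^3d\le\varepsilon_0\le1$. For every fixed-schedule algorithm making $N$ queries at levels $t\ge1$, there are a distribution $\mu$ with $\mathsf M\le2d$ and a score estimate with $\es\le\varepsilon_0$ (even for $T=\infty$) such that
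\[
\P\Big(\big|\widehat\ell-\log p_1(Y_1)\big|\ge c\Big(\frac dN+\varepsilon_0\Big)\Big)\ge\frac13 .
\]
\end{theorem}

The proof is deferred to Appendix~\ref{app:lower}. The hard distribution is a product of two random codes in hidden complementary subspaces. The codes become decodable at noise levels about $d/N$ apart, and the log-density depends on the dimensions of the subspaces. These dimensions can be learned efficiently only between the two levels, where a fixed schedule places too few queries.

\subsection{From the density formula to an estimator}\label{sec:alg}

We use the pathwise form of the density formula. Index the process by the signal-to-noise ratio $\lambda=1/t$, and set
\[
\theta(\lambda)=\lambda Y_t,\quad m(\lambda)=m_t(Y_t),\quad H(\lambda)=H_t(Y_t),\quad A(\lambda)=tH(\lambda),\quad \Lambda(\lambda)=\log\frac{p_t(Y_t)}{\phi_t(Y_t)}.
\]
Let $(\mathcal F_\lambda)$ be the filtration of $\theta$. Then $m(\lambda)$ and $A(\lambda)$ are the mean and covariance of $X$ given $\mathcal F_\lambda$. There is an $(\mathcal F_\lambda)$-Brownian motion $W$ such that
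\begin{equation}\label{eq:sde}
\dd\theta=m\,\dd\lambda+\dd W,\qquad \dd m=A\,\dd W,\qquad \dd\Lambda=m^\top\dd\theta-\tfrac12\|m\|^2\dd\lambda .
\end{equation}
These are the classical filtering and stochastic localization identities \citep{Kai69,Eld13,EM22}.

The Euler discretization of the last identity misses a centered quadratic form in the increments, with matrix $A$ \citep{Mil74}. For standard Gaussian data and $\delta=1$, these terms add up to an error of order at least $\sqrt{d/n}$. We learn $A$ and put them back. In what follows, all random draws are independent.

\paragraph{Trajectory.} Write $n=2^J$ and $1+h=(T/\delta)^{1/n}$. Draw $V\sim\mathsf{Unif}(0,1)$ and set
\[
t_k=\delta(1+h)^{n-1-k+V}\quad(0\le k<n),\qquad t_n=\delta,\qquad\lambda_k=1/t_k,\qquad\Delta_k=\lambda_{k+1}-\lambda_k .
\]
Note that $\Delta_k\le h\lambda_k$. Starting from the input $y_n=Y_\delta$, add Gaussian noise successively to generate $y_k=Y_{t_k}$ for $k=n-1,\dots,0$.

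\paragraph{Probes.} Put $\widehat F_0=0$. For $1\le k<n$, let
\begin{equation}\label{eq:probe}
\widehat F_k(z)=\frac{\widehat m_{t_{k-1}}(y_k+\sqrt{ht_k}\,z)-\widehat m_{t_{k-1}}(y_k-\sqrt{ht_k}\,z)}{2\sqrt{ht_k}} .
\end{equation}
For standard Gaussian $z$, both query points have law exactly $p_{t_{k-1}}$. This is why $L^2$ accuracy of the score will suffice.

\paragraph{Sketches.} Given a map $F:\R^d\to\R^d$ and an integer $r\ge1$, draw standard Gaussian matrices $Z\in\R^{d\times6r}$ and $Z'\in\R^{d\times36r}$. Apply $F$ to their columns. Let the columns of $Q$ be an orthonormal basis for the range of $F(Z)$, and define
\[
\mathsf{Sketch}_r(F)=F(Z')\,(Q^\top Z')^\dagger\,Q^\top .
\]
The sketch is zero if that range is trivial.

\paragraph{Tracking the Jacobian.} Draw $U$ uniformly from $\{0,\dots,n-1\}$ and form the nested grids
\[
\mathcal G_j=\{0\}\cup\{1\le i<n:\ i\equiv U\ (\mathrm{mod}\ 2^j)\}\quad(0\le j\le J),\qquad\mathcal G_{J+1}=\{0\}.
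\]
For each nonzero $i\in\mathcal G_j$, with predecessor $i^-$ in $\mathcal G_j$, compute
\[
\widehat D_{j,i}=\mathsf{Sketch}_{2^j}\big(\widehat F_i-\widehat F_{i^-}\big).
\]
Let $a_j(k)$ be the largest element of $\mathcal G_j$ not exceeding $k$. Then $a_{j+1}(k)$ is either $a_j(k)$ or its predecessor in $\mathcal G_j$. For $0\le k<n$, set
\[
\widetilde H_k=\sum_{j:\,a_j(k)\ne a_{j+1}(k)}\widehat D_{j,a_j(k)} .
\]
Let $\widehat H_k$ be the Frobenius projection of $\widetilde H_k$ onto the symmetric matrices of Frobenius norm at most $1/h$, and put $\widehat A_k=t_k\widehat H_k$.

\paragraph{Output.} With $\theta_k=\lambda_ky_k$, $\widehat m_k=\widehat m_{t_k}(y_k)$ and $\xi_k=\theta_{k+1}-\theta_k-\Delta_k\widehat m_k$, return
\begin{equation}\label{eq:estimator}
\widehat\ell=\log\phi_\delta(y_n)+\sum_{k=0}^{n-1}\Big[\widehat m_k^\top(\theta_{k+1}-\theta_k)-\frac{\Delta_k}2\|\widehat m_k\|^2+\frac12\big(\xi_k^\top\widehat A_k\xi_k-\Delta_k\tr\widehat A_k\big)\Big].
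\end{equation}

Level $j$ has at most $n/2^j$ sketches, and each uses at most $4\cdot42\cdot2^j$ queries. The total is at most $n+168n(J+1)$. No query depends on an answer, and the remaining arithmetic is polynomial in $n$ and $d$.

\subsection{Comparison with other results}

Pointwise likelihood identities close to that of \citet{LY24} appear in \citet{KBV23}. Their pathwise form has been used for diffusion models by \citet{Skr25} and \citet{KHG25}. The closest guarantee to ours is due to \citet{CKMM25}, who use the identity to reduce density estimation to polynomially many score evaluations. These estimators are of Monte Carlo or Euler type. To our knowledge, no published bound attains the rate $d/N$ for general distributions.

Another route integrates the divergence of the score along the probability flow ODE \citep{Gra19,Son21}. For a single positive semidefinite matrix, Hutch++ estimates the trace to relative error $O(1/N)$ from $N$ matrix-vector products \citep{MMMW21}. It has been applied to generative models by \citet{LDDZ25}, and \citet{JTDP26} instead learn the divergence. A likelihood, however, involves many matrices, and one needs to control how quickly they change. Claim~\ref{cl:var} below supplies such control along the forward process, with no smoothness assumption.

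Several of our tools are borrowed. Estimating differences along a binary tree comes from dynamic trace estimation \citep{DM21,WZZ22}, where a bound on the differences is assumed. The sketch is a variant of the single-pass method of \citet{HMT11} and \citet{TYUC17}. \citet{BDDD24} used stochastic localization to analyze the discretization of samplers. Random codes with a hidden decoding threshold underlie the sampling lower bound of \citet{XP26}. The hardness of finding a rank from matrix-vector products was shown by \citet{SWYZ19}.

\section{Implications}\label{sec:impl}

We use the following consequence of Pinsker's inequality here and in Section~\ref{sec:proof}:
\begin{equation}\label{eq:pinsker}
\E_P\Big|\log\frac{\dd P}{\dd Q}\Big|\le\KL(P\|Q)+\sqrt{2\KL(P\|Q)} .
\end{equation}
It holds because the negative part of the log-ratio has mean at most $\mathsf{TV}(P,Q)$.

\subsection{From score estimation to density estimation}

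Early stopping can be removed whenever the Fisher information is finite. Its size matters only logarithmically.

\begin{corollary}
Suppose that $\mu$ has a density $p$ with finite Fisher information $\mathsf I$. Let $0<\varepsilon<1$ and $L_0=2+\log(d\,\mathsf I\,\mathsf M/\varepsilon)$. Take $\delta=\varepsilon^2/\mathsf I$ and $T=\mathsf M/\varepsilon^2$. If $\es\le c\varepsilon/L_0$, then from $X\sim p$ and $O(dL_0^5/\varepsilon)$ non-adaptive queries one can compute $\widehat\ell$ with
\[
\E|\widehat\ell-\log p(X)|\lesssim\varepsilon .
\]
\end{corollary}

\begin{proof}
The Cram\'er--Rao bound $\mathsf I\,\mathsf M\ge d^2$ gives $T>\delta$. Add noise to $X$ to obtain $Y_\delta$. Apply Theorem~\ref{thm:upper} with $\kappa=4d$ and with $n$ the least power of two above $CdL_0^4/\varepsilon$. For suitable constants, $\eta\le\varepsilon$.

It remains to compare $\log p(X)$ with $\log p_\delta(Y_\delta)$. Their difference is the log-ratio of the joint densities $p(x)\phi_\delta(y-x)$ and $p_\delta(y)\phi_\delta(x-y)$. Its mean is the entropy of $p_\delta$ minus that of $p$. This is at most $\delta\mathsf I/2=\varepsilon^2/2$, by de Bruijn's identity and the monotonicity of Fisher information. Now use \eqref{eq:pinsker}.
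\end{proof}

By Markov's inequality, $e^{\widehat\ell}$ is within a factor $e^{C\varepsilon/\alpha}$ of $p(X)$ with probability at least $1-\alpha$. This is a PAC density estimator in the sense of \citet{CKMM25}. Any bound on the training error thus becomes a bound on the log-density error, with only logarithmic loss.

\subsection{The cost of a likelihood and the cost of a sample}

Monte Carlo evaluation of the ELBO has a fixed schedule. So do the pathwise estimators, and so do fixed-step ODE solvers whose trace estimators use a prescribed number of finite differences. Theorem~\ref{thm:lower} shows that all such methods need $\Omega(d/\varepsilon)$ queries for $d^{-1/4}\log^3d\le\varepsilon\le c$. For most of this range, the score error in the hard instance is polynomially smaller than $\varepsilon$. By contrast, the cost of sampling from accurate scores depends only polylogarithmically on $1/\varepsilon$ \citep{CCDR26}.

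\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

Since $\eta\le1$ and $L\ge2$, we have $h\le2L/n\le1$ and $1/(2h\kappa)\ge L^3/4\ge\log n$. Write $m_k=m(\lambda_k)$, $H_k=H(\lambda_k)$ and $e_k=\widehat m_k-m_k$. Averaging over the offset $V$ gives
\begin{equation}\label{eq:score}
\sum_{k<n}\E\big[\lambda_k\|e_k\|^2\big]=\frac{\es^2}{\log(1+h)}\le\frac{2\es^2}h,\qquad\text{hence}\qquad\sum_{k<n}\E\big[\Delta_k\|e_k\|^2\big]\le2\es^2 .
\end{equation}
We enlarge $(\mathcal F_\lambda)$ by $U$, $V$ and the sketching matrices. These are independent of $(X,B)$, so \eqref{eq:sde} remains valid. The matrix $\widehat A_k$ uses only the points $y_0,\dots,y_k$ of the trajectory. Hence $\widehat A_k$ and $e_k$ are $\mathcal F_{\lambda_k}$-measurable.

We rely on three claims, which are proved at the end of this section.

\begin{claim}\label{cl:var}
For any deterministic $1/T\le u_0\le\dots\le u_q\le1/\delta$ with $q\le2n$,
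\[
\sum_{i<q}\E\|H(u_{i+1})-H(u_i)\|_*^2\lesssim\kappa^2L^3,\qquad\int_{u_0}^{u_q}\E\|H(\lambda)\|_\F^2\,\frac{\dd\lambda}\lambda\lesssim\kappa L .
\]
\end{claim}

\begin{claim}\label{cl:sketch}
Let $D$ be symmetric, and let $F$ be measurable with $\E\|F(z)-Dz\|^2\le\nu$ for $z\sim\mathcal N(0,I_d)$. Then
\[
\E\|\mathsf{Sketch}_r(F)-D\|_\F^2\lesssim\frac{\|D\|_*^2}r+\nu .
\]
\end{claim}

\begin{claim}\label{cl:track}
We have $\sum_{k<n}\E\|\widehat H_k-H_k\|_\F^2\lesssim\kappa^2L^5+L^2\es^2/h^2$.
\end{claim}

\paragraph{Two error terms.} Below, $\int_k$ denotes integration over $[\lambda_k,\lambda_{k+1}]$. Define
\[
\mathcal D=\E\sum_{k<n}\Delta_k\int_k\|A(\lambda)\|_\F^2\,\dd\lambda,\qquad\mathcal V=\E\sum_{k<n}\Delta_k\int_k\|A(\lambda)-\widehat A_k\|_\F^2\,\dd\lambda .
\]
On the $k$th interval $\Delta_k\le h\lambda$, so Claim~\ref{cl:var} gives $\mathcal D\lesssim h\kappa L\lesssim\eta$. To bound $\mathcal V$, write $\lambda=\lambda_k+s\Delta_k$ with $s\in[0,1]$, and decompose
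\[
\lambda_k\big(A(\lambda)-\widehat A_k\big)=(\lambda_k/\lambda-1)H(\lambda)+\big(H(\lambda)-H_k\big)+\big(H_k-\widehat H_k\big).
\]
The first term has mean square $O(h^2\kappa^2)$ by \eqref{eq:kappa}. For fixed $s$ and $V$, the second terms are increments over non-overlapping intervals, so Claim~\ref{cl:var} applies. Claim~\ref{cl:track} handles the third. Therefore
\[
\mathcal V\lesssim h^2\big(nh^2\kappa^2+\kappa^2L^3+\kappa^2L^5\big)+L^2\es^2\lesssim\eta^2 .
\]

\paragraph{The error of one step.} Put
\[
w_k=W(\lambda_{k+1})-W(\lambda_k),\qquad b_k=\int_k(m(\lambda)-m_k)\,\dd\lambda,\qquad c_k=b_k-\Delta_ke_k,
\]
so that $\xi_k=w_k+c_k$. By \eqref{eq:sde} and It\^o's formula,
\begin{align*}
\Lambda(\lambda_{k+1})-\Lambda(\lambda_k)&=m_k^\top(\theta_{k+1}-\theta_k)-\frac{\Delta_k}2\|m_k\|^2+\int_k(m-m_k)^\top\dd W+\frac12\int_k\|m-m_k\|^2\dd\lambda,\\
\tfrac12\big(w_k^\top\widehat A_kw_k-\Delta_k\tr\widehat A_k\big)&=\int_k\big(\widehat A_k(W-W(\lambda_k))\big)^\top\dd W .
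\end{align*}
On the $k$th interval, let $R(\lambda)=\int_{\lambda_k}^\lambda(A-\widehat A_k)\,\dd W$. Subtracting the $k$th summand of \eqref{eq:estimator} from $\Lambda(\lambda_{k+1})-\Lambda(\lambda_k)$ leaves
\[
\underbrace{\int_k(R-e_k)^\top\dd W}_{\eqqcolon I_k}+\underbrace{\frac12\int_k\|m-m_k\|^2\dd\lambda-e_k^\top b_k+\frac{\Delta_k}2\|e_k\|^2-c_k^\top\widehat A_kw_k-\frac12c_k^\top\widehat A_kc_k}_{\eqqcolon I_k'} .
\]
The It\^o isometry, applied twice, and \eqref{eq:score} give
\[
\E\Big(\sum_kI_k\Big)^2\lesssim\mathcal V+\es^2\lesssim\eta^2 .
\]
For the remaining terms,
\begin{align*}
\sum_k\E|I_k'|&\overset{\text{(i)}}\lesssim\sum_k\E\Big[\int_k\|m-m_k\|^2\dd\lambda+\Delta_k\|e_k\|^2+\Delta_k\|\widehat A_kw_k\|^2\Big]\\
&\overset{\text{(ii)}}\lesssim\mathcal D+\es^2+\sum_k\E\big[\Delta_k^2\|\widehat A_k\|_\F^2\big]\overset{\text{(iii)}}\lesssim\mathcal D+\es^2+\mathcal V\lesssim\eta .
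\end{align*}
Step (i) uses Young's inequality, $\Delta_k\|\widehat A_k\|\le h\|\widehat H_k\|_\F\le1$, and $\|b_k\|^2\le\Delta_k\int_k\|m-m_k\|^2\dd\lambda$. Step (ii) uses the It\^o isometry and \eqref{eq:score}. Step (iii) follows by writing $\widehat A_k=A(\lambda)-(A(\lambda)-\widehat A_k)$.

\paragraph{Conclusion.} Since $\log p_\delta(y_n)=\log\phi_\delta(y_n)+\Lambda(\lambda_n)$, we have
\[
\log p_\delta(y_n)-\widehat\ell=\Lambda(\lambda_0)+\sum_k(I_k+I_k').
\]
Convexity gives $\KL(p_{t_0}\|\phi_{t_0})\le\mathsf M/(2t_0)\le\mathsf M/T$. Thus $\E|\Lambda(\lambda_0)|\lesssim\sqrt{\mathsf M/T}$ by \eqref{eq:pinsker}, and the theorem follows.

\paragraph{Proof of Claim~\ref{cl:var}.}
We have $A=\E[XX^\top\mid\mathcal F_\lambda]-mm^\top$, and $m$ is a square-integrable martingale with $\dd m=A\,\dd W$. Hence $S(\lambda)=A(\lambda)+\int_{u_0}^\lambda A^2\,\dd u$ is a martingale. So is
\[
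\lambda S(\lambda)-\int_{u_0}^\lambda S\,\dd u=H(\lambda)-\int_{u_0}^\lambda(H-H^2)\,\frac{\dd u}u .
\]
Write $\E_i$ for expectation given $\mathcal F_{u_i}$, and set
\[
x_i=\tr H(u_i),\qquad\alpha_i=\E_i\int_{u_i}^{u_{i+1}}\tr H\,\frac{\dd u}u,\qquad\beta_i=\E_i\int_{u_i}^{u_{i+1}}\tr H^2\,\frac{\dd u}u .
\]
All three are nonnegative, and taking traces gives $\beta_i=\alpha_i+x_i-\E_ix_{i+1}$. Let $\alpha=\sum_i\alpha_i$ and $\beta=\sum_i\beta_i$. By \eqref{eq:kappa}, Minkowski's inequality and a union bound, both $\alpha$ and $\max_ix_i$ have $L^2$ norm $O(\kappa L)$. In particular $\beta\in L^2$. Telescoping yields
\[
\E\beta^2\le2\,\E\sum_i\beta_i\,\E_i\sum_{j\ge i}\beta_j\le2\,\E\sum_i\beta_i(x_i+\E_i\alpha)\le2\,\E\big[\beta(\max_ix_i+\alpha)\big].
\]
By Cauchy--Schwarz, $\E\beta^2\lesssim\kappa^2L^2$. This implies the second assertion.

For the first assertion, write $H(u_{i+1})-H(u_i)=P_i+M_i$, where $P_i$ is the conditional mean given $\mathcal F_{u_i}$. Since $H$ and $H^2$ are positive semidefinite, $\|P_i\|_*\le\alpha_i+\beta_i$. Consequently
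\begin{equation}\label{eq:drift}
\sum_i\E\|P_i\|_*^2\lesssim\kappa^2L^2,\qquad\E\Big\|\sum_iM_i\Big\|_*^2\le\E(x_0+x_q+\alpha+\beta)^2\lesssim\kappa^2L^2 .
\end{equation}
The uniform convexity inequality of \citet{BCL94} implies that, for $1<p\le2$, the Schatten $p$-norm satisfies
\[
\|G+G'\|_p^2+\|G-G'\|_p^2\ge2\|G\|_p^2+2(p-1)\|G'\|_p^2 .
\]
Take $G'=M_i/2$ and $G=\sum_{j<i}M_j+M_i/2$. Conditional Jensen gives $\E\|G\|_p^2\ge\E\|\sum_{j<i}M_j\|_p^2$, so
\[
\E\Big\|\sum_{j\le i}M_j\Big\|_p^2\ge\E\Big\|\sum_{j<i}M_j\Big\|_p^2+\frac{p-1}2\,\E\|M_i\|_p^2 .
\]
For $p=1+1/\log(ed)$ we have $\|\cdot\|_p\le\|\cdot\|_*\le e\|\cdot\|_p$. Summing over $i$ and using \eqref{eq:drift} gives $\sum_i\E\|M_i\|_*^2\lesssim\kappa^2L^3$, as required.

\paragraph{Proof of Claim~\ref{cl:sketch}.}
Let $P$ be a fixed matrix with at most $q$ orthonormal columns. Let $Z\in\R^{d\times6q}$ be standard Gaussian, with columns $z_i$. We first show that
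\begin{equation}\label{eq:regress}
\E\|F(Z)(P^\top Z)^\dagger P^\top-D\|_\F^2\lesssim\|D(I-PP^\top)\|_\F^2+\nu .
\end{equation}
Put $g(z)=F(z)-DPP^\top z$, so that $\E\|g(z)\|^2\le2\|D(I-PP^\top)\|_\F^2+2\nu$. Almost surely $P^\top Z$ has full row rank, and therefore
\[
F(Z)(P^\top Z)^\dagger P^\top-D=g(Z)(P^\top Z)^\dagger P^\top-D(I-PP^\top).
\]
The first term on the right has squared Frobenius norm at most $\sum_i\|g(z_i)\|^2\|(P^\top Z)^\dagger\|^2$. Delete column $i$ of $P^\top Z$, and append independent Gaussian rows until there are $q$. Both operations can only increase the norm of the pseudoinverse. The result is a standard Gaussian $q\times(6q-1)$ matrix $G_i$ that is independent of $z_i$.

By \citet[Proposition~10.4]{HMT11}, a standard Gaussian $q\times(q+p)$ matrix $G$ with $p\ge4$ satisfies
\[
\P\Big(\|G^\dagger\|\ge\frac{e\sqrt{q+p}}{p+1}\,s\Big)\le s^{-p}\qquad(s\ge1).
\]
Hence $\E\|G_i^\dagger\|^2\lesssim1/q$, and summing over the $6q$ columns proves \eqref{eq:regress}.

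Now take $q=r$, and let $P$ consist of $\min(r,d)$ eigenvectors of $D$ with the largest absolute eigenvalues. Then $\|D(I-PP^\top)\|_\F^2\le\|D\|_*^2/r$. The approximation in \eqref{eq:regress} has its columns in the range of $Q$. Since $D$ is symmetric,
\[
\E\|D(I-QQ^\top)\|_\F^2=\E\|(I-QQ^\top)D\|_\F^2\lesssim\|D\|_*^2/r+\nu .
\]
Finally, condition on $Q$ and apply \eqref{eq:regress} with $P=Q$, $q=6r$ and the matrix $Z'$.

\paragraph{Proof of Claim~\ref{cl:track}.}
For $1\le k<n$, let $F_k$ be the probe \eqref{eq:probe} formed with the true denoiser. The map $z\mapsto F_k(z)-H_kz$ is odd, so it has mean zero under the Gaussian measure. Its Jacobian is the average of the two matrices $H_{t_{k-1}}(y_k\pm\sqrt{ht_k}z)-H_k$. Given $V$, each pair $(y_k,y_k\pm\sqrt{ht_k}z)$ has the law of $(y_k,y_{k-1})$. The Gaussian Poincar\'e inequality therefore gives
\[
\nu_k\coloneqq\E\|\widehat F_k(z)-H_kz\|^2\lesssim\E\|H_{k-1}-H_k\|_\F^2+\frac1h\,\E\big[\lambda_{k-1}\|e_{k-1}\|^2\big].
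\]
By Claim~\ref{cl:var} and \eqref{eq:score}, $\sum_k\nu_k\lesssim\kappa^2L^3+\es^2/h^2$.

Put $\nu_0=0$, $\overline H_0=0$, and $\overline H_k=H_k$ for $k\ge1$. Let $D_{j,i}=\overline H_i-\overline H_{i^-}$. Replacing each $\widehat D_{j,i}$ by $D_{j,i}$ in the definition of $\widetilde H_k$ gives a sum that telescopes to $\overline H_k$. This sum has $O(L)$ terms, and a sketch at level $j$ is used by at most $2^j$ values of $k$. Hence
\begin{align*}
\sum_k\E\|\widetilde H_k-\overline H_k\|_\F^2&\lesssim L\sum_{j=0}^J2^j\,\E\sum_{i\in\mathcal G_j\setminus\{0\}}\|\widehat D_{j,i}-D_{j,i}\|_\F^2\\
&\overset{\text{(i)}}\lesssim L\sum_{j=0}^J\E\sum_{i\in\mathcal G_j\setminus\{0\}}\Big(\|D_{j,i}\|_*^2+2^j(\nu_i+\nu_{i^-})\Big)\overset{\text{(ii)}}\lesssim L^2\Big(\kappa^2L^3+\sum_k\nu_k\Big).
\end{align*}
Step (i) applies Claim~\ref{cl:sketch} conditionally on $U$, $V$ and the trajectory. Step (ii) uses Claim~\ref{cl:var}, together with \eqref{eq:kappa} for the first increment of each grid. It also uses $\P(k\in\mathcal G_j)=2^{-j}$ for $k\ge1$.

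Replacing $\overline H_0$ by $H_0$ costs $O(\kappa^2)$. The projection defining $\widehat H_k$ is a contraction, and it moves $H_k$ by at most $\tr H_k\cdot\mathbf 1\{\tr H_k>1/h\}$. By \eqref{eq:kappa}, this has mean square $O(\kappa^2e^{-1/(2h\kappa)})=O(\kappa^2/n)$. The claim follows.

\section{Discussion}

We have shown that the likelihood encoded in a score network can be extracted at rate $d/N$, under the kind of assumptions used to analyze samplers, and that this rate is optimal for fixed noise schedules.

Several questions remain. First, Theorem~\ref{thm:lower} does not cover algorithms that choose noise levels after seeing answers, nor score errors below $d^{-1/4}\log^3d$. An algorithm of the first kind could locate the narrow window in our construction by bisection. Second, Theorem~\ref{thm:upper} is an average over points drawn from the distribution, and it gives no guarantee for out-of-distribution inputs. Finally, we have counted network evaluations only. The coarsest sketches may have full rank, so reducing their memory cost would matter in practice.

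\appendix

\section{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}

Write $Y_t=X+\sqrt tZ$. For any estimator $\widehat X=\widehat X(Y_t)$, we have $\tr H_t(Y_t)\le\E[\|X-\widehat X\|^2/t\mid Y_t]$. By Jensen's inequality it suffices to bound $\E\exp(\|X-\widehat X\|^2/(t\kappa))$. With $\widehat X=Y_t$ and $\kappa=4d$, this equals $(1-1/(2d))^{-d/2}\le2$.

For the second assertion, let $\widehat X$ be the center of the cover nearest to $Y_t$, and let $X'$ be the center nearest to $X$. Let $G$ be the maximum of $|Z^\top v|$ over the unit vectors $v$ pointing from $X$ to the centers. Expanding $\|Y_t-\widehat X\|^2\le\|Y_t-X'\|^2$ gives
\[
\|\widehat X-X\|^2-\|X'-X\|^2\le2\sqrt t\,G\,\big(\|\widehat X-X\|+\|X'-X\|\big).
\]
Thus $\|\widehat X-X\|\le\sqrt\delta+2\sqrt t\,G$, and $\|\widehat X-X\|^2/t\le2+8G^2$ for $t\ge\delta$. Since $\E e^{G^2/4}\le\sqrt2K$, for $\kappa\ge32$ the exponential moment is at most $e^{2/\kappa}(\sqrt2K)^{32/\kappa}$. This is at most $2$ when $\kappa=C(1+\log K)$.

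\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The score error term}

Let $\mu_\pm$ be the point masses at $\pm a$, where $\|a\|=\varepsilon_0/10$. The estimate $s_t(y)=-y/t$ has error $\es\le\|a\|$ for both. The two input laws are within total variation $0.08$. The two log-densities differ by $2a^\top Y_1$, which exceeds $\|a\|/5$ in absolute value with probability at least $0.92$ under either law. So for one of the two distributions, the error is at least $\varepsilon_0/100$ with probability at least $0.42$.

This proves the theorem when $d/N\le\varepsilon_0$. It remains to prove the bound $cd/N$ for $d\le N\le d^{5/4}$.

\subsection{The hard instance}

Put $g=c_1d/N$ and $\omega=C_0\sqrt{(\log d)/d}$, where $c_1\le1/4$ is a small constant and $C_0$ is a large one. Draw a uniform bit $b$ and $\tau_1\sim\mathsf{Unif}[2,3]$, and set
\[
\tau_2=\tau_1+g,\qquad n_1=\lfloor d/2\rfloor+b,\qquad n_2=d-n_1,\qquad M_i=(1+1/\tau_i)^{n_i/2}.
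\]
Let $\R^d=V_1\oplus V_2$ be a uniformly random orthogonal splitting with $\dim V_i=n_i$. Let $\Pi_i$ be the projection onto $V_i$, and let $\gamma_i$ be the standard Gaussian measure on $V_i$. The codebook $\mathcal C_i$ consists of $1+\mathsf{Poisson}(M_i)$ independent draws from $\gamma_i$. Finally, $\mu$ is the law of $X=X_1+X_2$, where the $X_i$ are independent and uniform on $\mathcal C_i$.

The joint law of the instance and $X$ has an equivalent description. The vector $X$ is standard Gaussian and independent of $(b,\tau_1,V_1)$. We have $X_i=\Pi_iX$ and $\mathcal C_i=\{X_i\}\cup\mathcal P_i$. Given everything else, the $\mathcal P_i$ are independent Poisson processes with intensities $M_i\gamma_i$.

\paragraph{Posterior weights.} Fix a block $i$ and a query $(t,y)$. Write $y_i=\Pi_iy$, $\bar u=y_i/(1+t)$ and $R=(1+1/t)/(1+1/\tau_i)$. The $i$th block of $m_t(y)$ is the average of the codewords $u\in\mathcal C_i$ with weights proportional to
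\[
r(u)=R^{d/4}\exp\Big(\frac{\|y_i\|^2}{2(1+t)}-\frac{\|y_i-u\|^2}{2t}\Big).
\]
By Bayes' formula,
\begin{equation}\label{eq:bayes}
r(u)\,M_i\gamma_i(\dd u)=\beta\,\pi(\dd u),\qquad\pi=\mathcal N\Big(\bar u,\frac t{1+t}\Pi_i\Big),\qquad\beta=R^{d/4-n_i/2}\in[\tfrac12,2].
\end{equation}
At $y=Y_t$ and $u=X_i$, each of the two terms in the exponent is half of a $\chi^2_{n_i}$ variable. Hence, with probability $1-O(d^{-30})$,
\begin{equation}\label{eq:planted}
\Big|\log r(X_i)-\frac d4\log R\Big|\le C\sqrt{d\log d}.
\end{equation}
For $t\in[1,4]$, the number $\frac d4\log R$ has the sign of $\tau_i-t$ and absolute value at least $d|\tau_i-t|/80$.

\paragraph{The score estimate.} We specify $\widehat m_t(y)$. It is zero if $t\le\tau_2+\omega$ and $\|y\|^2>6d$. Otherwise it is the sum of two block estimates, defined as follows.
\begin{itemize}
\item \emph{High noise, $t>\tau_i+\omega$.} Return $\bar u$.
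\item \emph{Low noise, $t<\tau_i-\omega$.} Round $(t,y)$ to the nearest point $(\tilde t,\tilde y)$ of $d^{-10}\mathbb Z^{d+1}$. Each grid point carries an independent $\zeta\sim\mathsf{Unif}[1,2]$, which is part of the instance. Let $u\in\mathcal C_i$ be nearest to $\tilde y$. Return $u$ if its weight at $(\tilde t,\tilde y)$ satisfies $\log r(u)\ge\zeta d(\tau_i-\tilde t)/400$, and return zero otherwise.
\item \emph{Critical noise, $|t-\tau_i|\le\omega$.} Return zero unless $d\le\|y_i\|^2\le3d$. In that case, call $u$ \emph{heavy} if $r(u)>d^{-1/2}$ and \emph{light} otherwise. Return $\bar u+v$, where
\[
v=\frac{\sum_{u\in\mathcal C_i\text{ heavy}}r(u)(u-\bar u)}{\widehat\Phi+\sum_{u\in\mathcal C_i\text{ heavy}}r(u)},\qquad\widehat\Phi=d^{-10}+\P(S_*\ge s_0).
\]
Here $s_0=\|y_i\|^2+(1+t)(\frac d2\log R+\log d)$, and $S_*$ is noncentral $\chi^2$ with $\lfloor d/2\rfloor-1$ degrees of freedom and noncentrality $t\|y_i\|^2/(1+t)$.
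\end{itemize}
The heavy points of $V_i$ form a ball centered at $y_i$. The number $\widehat\Phi$ stands in for the total weight of the light codewords. None of these formulas refers to $b$ directly.

\begin{claim}\label{cl:acc}
At critical noise with $d\le\|y_i\|^2\le3d$, the heavy ball has $M_i\gamma_i$-measure $O(1)$. Moreover, averaged over the instance, $\E\es^2\lesssim d^{-1/2}\log^5d$.
\end{claim}

By Markov's inequality, $\es\le d^{-1/4}\log^3d$ with probability $1-o(1)$. Also $\mathsf M\le2d$ with probability $1-o(1)$, by Chebyshev's inequality.

\paragraph{The target value.} At $t=1$, with probability $1-o(1)$, we have $r(X_i)\ge e^{cd}$ by \eqref{eq:planted}. The other codewords have expected total weight at most $2$, by \eqref{eq:bayes}. In addition, $|\mathcal C_i|/M_i=1+O(e^{-cd})$ with probability $1-o(1)$. Thus, with probability $1-o(1)$,
\begin{equation}\label{eq:target}
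\log p_1(Y_1)=\ell_b+O(e^{-cd}),\qquad\ell_b\coloneqq\log\phi_1(Y_1-X)-\log(M_1M_2).
\end{equation}
The two candidate values are functions of $(X,Y_1,\tau_1)$, and
\[
|\ell_1-\ell_0|=\frac12\log\frac{1+1/\tau_1}{1+1/\tau_2}\ge\frac g{40}.
\]
It therefore suffices to show that $b$ remains hidden.

\subsection{Simulating the algorithm}

We give a simulator $X$, $Y_1$, $\tau_1$ and the random seed of the algorithm. It reads the variables $\zeta$ as needed. It accesses $V_i$ and $\mathcal P_i$ through two kinds of call.
\begin{itemize}
\item $\mathsf{Proj}(y)$ returns $\Pi_1y$ and $\Pi_2y$.
\item $\mathsf{Next}$ takes a heavy ball whose center has been returned by $\mathsf{Proj}$. Each point of $\mathcal P_i$ carries an independent uniform mark in $[0,1]$. The call returns the unseen point of the ball with the smallest mark, together with that mark, or reports that none is left.
\end{itemize}
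Let $E_i\subseteq V_i$ be the span of the vectors returned so far in block $i$, and let $E=E_1\oplus E_2$.

Given $b$ and the history, the splitting of $E^\perp$ is uniform, with dimensions $k_i=n_i-\dim E_i$. Given this splitting as well, the unseen marked points form Poisson processes on the unexplored regions. Both facts follow by induction on the calls. The first holds because applying to $(V_i,\mathcal P_i)_{i=1,2}$ an orthogonal map that fixes $E$ pointwise preserves their law and all past replies. The second is the independence property of Poisson processes.

\begin{claim}\label{cl:kl}
Given a history with $\dim E\le d/4$, the KL divergence of the next reply under $b=1$ from that under $b=0$ is $O(1/d)$ for $\mathsf{Proj}$ and $O((\log d)/d)$ for $\mathsf{Next}$.
\end{claim}

The simulator first calls $\mathsf{Proj}(X)$. A query with $t>\tau_2+\omega$ or $\|y\|^2>6d$ needs no call. The other queries are answered as follows. In every low-noise test, the simulator uses only the codewords that it already knows.

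\paragraph{Queries with $t\in[\tau_1-\omega,\tau_2+\omega]$.} Call $\mathsf{Proj}(y)$ and $\mathsf{Proj}(\tilde y)$. For each block at critical noise with $d\le\|y_i\|^2\le3d$, call $\mathsf{Next}$ until the heavy ball is exhausted. By Claim~\ref{cl:acc}, this takes $O(1)$ calls in expectation.

\paragraph{Queries with $t<\tau_1-\omega$.} Both blocks are at low noise. If $\mathsf{Proj}(\tilde y)$ has already been called, or these two tests have already been decided at this grid point, no call is needed. Otherwise $\zeta$ is fresh. The weight of a known codeword depends on unknown quantities only through $\|\Pi_1\tilde y\|^2$, affinely and with a bounded coefficient. The simulator predicts this number by
\[
\|P_{E_1}\tilde y\|^2+\frac{d/2-\dim E_1}{d-\dim E}\,\|P_{E^\perp}\tilde y\|^2 ,
\]
where $P$ denotes orthogonal projection. Suppose that $\dim E\le d/4$. By concentration of random projections, the prediction is accurate to $C\sqrt{d\log d}$ with conditional probability $1-O(d^{-30})$. The simulator calls $\mathsf{Proj}(\tilde y)$ only if an error of this size could change one of the two tests. Since $\zeta$ is uniform, this has probability $O(\omega/(\tau_1-t))$.

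\paragraph{Counting the calls.} We stop the simulation if it would exceed $c_0d$ calls to $\mathsf{Proj}$ or $c_0d/\log d$ calls to $\mathsf{Next}$. For small $c_0$ this keeps $\dim E\le d/4$. Claim~\ref{cl:kl}, the chain rule and Pinsker's inequality then show that the histories under $b=0$ and $b=1$ are within total variation $0.1$.

The schedule depends only on $Y_1$ and the seed, so it is independent of $\tau_1$. This is the only place where we use that it is fixed. Averaging over $\tau_1$, the expected number of $\mathsf{Proj}$ calls is at most
\[
1+2N(g+2\omega)+CN\omega\log d=2c_1d+o(d).
\]
The expected number of $\mathsf{Next}$ calls is $O(N\omega)=o(d/\log d)$. If $c_1$ is small compared with $c_0$, the simulation stops early with probability at most $0.01$.

\paragraph{Conclusion.} A simulated answer can be wrong for only two reasons. A prediction may fail, which has conditional probability $O(d^{-30})$. Or an unseen codeword may pass a low-noise test. By \eqref{eq:bayes}, the expected number of such codewords in a block is at most $2e^{-d\omega/800}$. A union bound over the queries shows that the real and simulated runs agree with probability at least $0.99-o(1)$.

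Guess $b$ according to which of $\ell_0,\ell_1$ is closer to $\widehat\ell$. In the simulation, this guess is wrong with probability at least $0.45$. By \eqref{eq:target}, the real error is therefore at least $g/100$ with probability at least $0.44-o(1)$. The instance satisfies the hypotheses of the theorem with probability $1-o(1)$. Hence some fixed admissible instance has error at least $c_1d/(100N)$ with probability at least $1/3$. It remains to prove the two claims.

\paragraph{Proof of Claim~\ref{cl:acc}.}
We treat one block at a time, and write $m$ and $\widehat m$ for its true and estimated denoisers. For $t\le4$ we have $\|\widehat m\|\lesssim\sqrt d+\|y\|$. The cutoffs on $\|y\|$ and $\|y_i\|$ are triggered with exponentially small probability, so they contribute $O(e^{-cd})$.

\emph{Low noise.} If $C_0$ is large, then \eqref{eq:bayes} and \eqref{eq:planted} show that $X_i$ is the only codeword passing the test, with probability $1-O(d^{-30})$. Rounding changes $\log r(X_i)$ by $o(1)$, outside an exponentially unlikely event. By conditional Jensen and Cauchy--Schwarz, $\E\|m-\widehat m\|^2\le\E\|X_i-\widehat m\|^2\lesssim d^{-10}$.

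\emph{High noise.} Here the estimate is the score of $\mathcal N(0,(1+t)\Pi_i)$. Along the heat flow, the derivative of the KL divergence is $-\frac12$ times the relative Fisher information. The integrated score error is thus at most twice the KL divergence from this Gaussian at $t=\tau_i+\omega$. The mean of that divergence is
\[
\E\log\Big(\frac{M_i}{|\mathcal C_i|}\cdot\frac1\beta\sum_{u\in\mathcal C_i}r(u)\Big)\overset{\text{(i)}}\le\E\log\big(1+2r(X_i)\big)\overset{\text{(ii)}}\lesssim d^{-10}.
\]
Step (i) uses Jensen's inequality, $\E[M_i/|\mathcal C_i|]\le1$ and \eqref{eq:bayes}. Step (ii) uses \eqref{eq:planted} and Cauchy--Schwarz.

\emph{Critical noise: an anti-concentration bound.} Fix $y_i$ with $d\le\|y_i\|^2\le3d$. Then $\beta=1+O(\omega)$ and $s_0=\|y_i\|^2+o(d)$. With $S=(1+1/t)\|y_i-u\|^2$, we have
\begin{equation}\label{eq:rS}
r(u)=d^{-1/2}\exp\Big(\frac{s_0-S}{2(1+t)}\Big).
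\end{equation}
Under $\pi$, we can write $S=\|G+a\|^2$, where $G$ is standard Gaussian in $V_i$ and $\|a\|^2=t\|y_i\|^2/(1+t)$. Let $f$ be the density of $S$, and let $\overline F(s)=\pi(S\ge s)$. Differentiating $\P(\|\alpha(G+a)\|^2\ge s)$ at $\alpha=1$ gives
\[
2sf(s)=\E\big[(\|G\|^2-n_i+a^\top G)\,\mathbf 1\{S\ge s\}\big].
\]
A variable of sub-exponential norm $K$ has integral at most $CKq\log(e/q)$ over any event of probability $q$. Here $K\lesssim\sqrt d$, so
\begin{equation}\label{eq:hazard}
f(s)\lesssim d^{-1/2}\,\overline F(s)\log\big(e/\overline F(s)\big)\qquad(s\ge d/2).
\end{equation}
In particular $f\lesssim d^{-1/2}$ on this range. By \eqref{eq:bayes} and \eqref{eq:rS}, the heavy ball has measure
\[
\beta\sqrt d\int_0^{s_0}e^{-(s_0-s)/(2(1+t))}f(s)\,\dd s=O(1).
\]
This is the first assertion.

\emph{Critical noise: the light codewords.} Put $\Psi=\beta\overline F(s_0)+d^{-10}$. By \eqref{eq:hazard}, $f(s)\lesssim d^{-1/2}\Psi\log d$ for all $s\ge s_0$. We can couple $S$ and $S_*$ so that $S-S_*$ is $\chi^2$ with at most two degrees of freedom. This difference exceeds $30\log d$ with probability at most $d^{-15}$. It follows that
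\begin{equation}\label{eq:phi}
|\widehat\Phi-\Psi|\lesssim d^{-1/2}\Psi\log^2d .
\end{equation}
Define $Z_{\mathsf l}=\sum r(u)$ and $N_{\mathsf l}=\sum r(u)(u-\bar u)$, where the sums run over the light points of $\mathcal P_i$. The mean and variance formulas for Poisson sums, with \eqref{eq:bayes} and \eqref{eq:rS}, give
\[
\E Z_{\mathsf l}=\Psi-d^{-10},\qquad\mathsf{Var}\,Z_{\mathsf l}=\beta\int_{\text{light}}r\,\dd\pi\lesssim\frac{\Psi\log d}d .
\]
The sub-exponential bound, applied to linear functionals of $G$, gives $\|\E N_{\mathsf l}\|\lesssim\Psi\log d$. The event $\|u-\bar u\|^2>d$ is exponentially unlikely under $\pi$, so $\tr\mathsf{Cov}(N_{\mathsf l})\le d\,\mathsf{Var}\,Z_{\mathsf l}+e^{-cd}$. Together with \eqref{eq:phi}, these bounds yield
\begin{equation}\label{eq:light}
\E\|N_{\mathsf l}\|^2+d\,\E(Z_{\mathsf l}-\widehat\Phi)^2\lesssim\Psi\log^4d .
\end{equation}

\emph{Critical noise: the error.} Let $Z_{\mathsf h}$ be the total weight of the heavy points of $\mathcal P_i$, and put $Z=Z_{\mathsf h}+Z_{\mathsf l}$. Given $y_i$, the point $X_i$ has law $\pi$. By \eqref{eq:bayes} and the Mecke formula, the conditional mean square error equals $\beta^{-1}\E[Z\|m-\widehat m\|^2]$, where both denoisers are now formed from $\mathcal P_i$ alone. Direct calculation gives
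\[
Z\|m-\widehat m\|^2=\frac{\|N_{\mathsf l}-v(Z_{\mathsf l}-\widehat\Phi)\|^2}Z,\qquad\|v\|\lesssim\frac{\sqrt d\,Z_{\mathsf h}}{Z_{\mathsf h}+\widehat\Phi}.
\]
By \eqref{eq:light}, the event $Z_{\mathsf l}\ge\Psi/4$ contributes $O(\log^4d)$. Its complement has probability $O(\log^4d/(d\Psi))$, by \eqref{eq:phi} and \eqref{eq:light}. On the complement, Cauchy--Schwarz and the bound on $\|v\|$ give
\[
Z\|m-\widehat m\|^2\lesssim\sum_{\text{light}}r(u)\|u-\bar u\|^2+dZ_{\mathsf l}+d\widehat\Phi\lesssim d\Psi+\sum_{\|u-\bar u\|^2>d}r(u)\|u-\bar u\|^2 .
\]
The last sum has exponentially small mean. So the mean square error is $O(\log^4d)$ at each critical level. These levels occupy an interval of length $2\omega$, which proves the second assertion.

\paragraph{Proof of Claim~\ref{cl:kl}.}
Let $k_1,k_2\ge d/5$ be the remaining dimensions under $b=0$. Under $b=1$ they are $k_1+1$ and $k_2-1$. The density ratio of $\chi_{k+1}$ to $\chi_k$ at the point $\rho$ is $\rho/\E\chi_k$. Bounding KL by the $\chi^2$-divergence gives $\KL(\chi_{k\pm1}\|\chi_k)=O(1/k)$.

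For $\mathsf{Proj}(y)$ we may assume that $y$ is a unit vector in $E^\perp$. Then $\Pi_1y=qy+\sqrt{q(1-q)}\,z$, where $q=\|\Pi_1y\|^2$. Under either hypothesis, $z$ is a uniform unit vector in $E^\perp\cap y^\perp$, independent of $q$. The variable $q$ is distributed as $\chi^2_{k_1+b}/(\chi^2_{k_1+b}+\chi^2_{k_2-b})$, with independent $\chi^2$ variables. Data processing gives the bound $O(1/d)$.

For $\mathsf{Next}$ in block $i$, describe each unseen point by its mark, its projection on $E_i$, and the norm $\rho$ of its remaining component. All explored balls are centered in $E_i$. Hence the unexplored part of the current ball is determined by these features, in the same way under both hypotheses. The direction of the remaining component of the returned point is uniform in $E^\perp$ under both. It therefore suffices to compare the two Poisson processes of features.

Let $\Gamma$ be their intensity under $b=0$, and let $\psi$ be the ratio of the intensities. Their KL divergence is
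\[
\int(\psi\log\psi-\psi+1)\,\dd\Gamma\le\int(\psi-1)^2\,\dd\Gamma .
\]
By the choice of $M_i$,
\[
\psi=\frac{\sqrt{1+1/\tau_1}\;\rho}{\E\chi_{k_1}}\quad\text{if }i=1,\qquad\psi=\frac{\E\chi_{k_2-1}}{\sqrt{1+1/\tau_2}\;\rho}\quad\text{if }i=2 .
\]
Under $\pi$, the variable $\sqrt{1+1/t}\,\rho$ has law $\chi_{k_i}$, because $y_i\in E_i$. Since $|t-\tau_i|\le\omega$, we have $|\psi-1|\lesssim\omega$ outside a set of $\pi$-measure $O(d^{-30})$. Also $\int\psi^4\,\dd\pi=O(1)$. The measure $\Gamma$ has total mass $O(1)$ by Claim~\ref{cl:acc}, and it is dominated by the image of $2\sqrt d\,\pi$ by \eqref{eq:bayes}. Therefore
\[
\int(\psi-1)^2\,\dd\Gamma\lesssim\omega^2+d^{-14}\lesssim\frac{\log d}d .
\]

\end{document}
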